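# Limits of Dynamic Programming for the Fused Lasso With Correlated Channels

Claude

*Autonomous unpublished manuscript*

We ask how far the linear-time dynamic programming algorithm for the Fused Lasso extends to vector observations with correlated Gaussian noise and an $\ell_1$ penalty on differences. With two channels and any fixed covariance, the function stored after $N$ observations has at most $(2N-1)^2$ quadratic pieces, and order $N^2$ can occur. With three channels it can have $2^{\lfloor N/2\rfloor-1}$ pieces. This holds for every covariance that cannot be made totally nonnegative by reordering channels and changing their signs, and in particular for every nonzero common correlation. When the product of the three correlations is negative, two neighboring coefficients can fuse and split exponentially often as the tuning parameter grows. The same happens for multinomial counts in four categories. For one fixed covariance in four channels, it is NP-complete to decide whether an interval of tuning parameters contains a fit with at most a given number of jumps. The lower bounds are worst-case and use finely tuned data.

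**Key Words:** Computational complexity; Fusion property; Solution path; Total variation denoising; Viterbi.

## 1. INTRODUCTION

The multichannel Fused Lasso Signal Approximator (FLSA) takes observations $y_1,\dots,y_N\in\mathbb R^d$ and returns the maximizer $\hat\beta(\lambda)$ of

$$
-\frac12\sum_{k=1}^N (y_k-\beta_k)^\top C_k^{-1}(y_k-\beta_k)-\lambda\sum_{k=2}^N\|\beta_k-\beta_{k-1}\|_1, \tag{1}
$$

where $\lambda>0$ and the noise covariances $C_k$ are positive definite. Unless we say otherwise, all the $C_k$ equal one matrix $C$. The coordinates $1,\dots,d$ are called channels.

Johnson (2013) treated the case $d=1$ as a Hidden Markov Model and applied the Viterbi recursion. Writing $e_k(b)=-\frac12(y_k-b)^\top C_k^{-1}(y_k-b)$, the recursion is

$$
\delta_1(b)=e_1(b),\qquad \delta_k(b)=e_k(b)+\max_{\tilde b}\big[\delta_{k-1}(\tilde b)-\lambda\|b-\tilde b\|_1\big]. \tag{2}
$$

He showed that the "message" $\delta_N$ is piecewise quadratic with $O(N)$ pieces, and that the whole recursion takes $O(N)$ operations. He extended the method to several one-parameter exponential families. For those families he also raised the question of the *fusion property*: do neighbors that are equal at one value of $\lambda$ stay equal at all larger values?

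Later work has largely been favorable to scalar parameters. Kolmogorov, Pock, and Rolinek (2016) extended the recursion to trees. Lu (2020) proved the fusion property for scalar convex losses, following the least squares result of Friedman et al. (2007). The property fails when the differences are weighted unequally, but the solution path then has only $\Theta(N^2)$ segments in the worst case (Bento, Furmaniak, and Ray 2018). Del Pia and Khajavirad (2026) obtained messages of linear size for box-constrained quadratic programs on forests, and proved that nonconvex programs are NP-hard at treewidth two.

Recursion (2) is valid for every $d$, and its messages remain concave and piecewise quadratic. We study their size. With a fixed covariance, the worst case is quadratic in $N$ for two channels and exponential for three, even when the correlation is arbitrarily weak. For suitable covariances, our constructions also give exponential failures of the fusion property and an NP-complete tuning problem.

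The closest earlier lower bounds are the exponentially long paths of Mairal and Yu (2012) for the Lasso and of Gärtner, Jaggi, and Maria (2012) for support vector machines. We borrow their strategy of doubling the complexity at each of a sequence of scales, which goes back to Klee and Minty (1972). For general parametric quadratic programs, see also Bemporad et al. (2002) and the hardness results of Li, Liu, and You (2026). In those settings the matrix of the problem is free to be designed. Here it is prescribed: the graph is a chain, all differences have the same weight, and the covariance is given in advance. Only the observations are chosen. To our knowledge, neither the quadratic nor the exponential bound was known for (1).

Section 2 gives the bounds on the messages. Section 3 concerns the fusion property, and Section 4 the choice of $\lambda$. Section 5 states what remains open. The proofs are in the Appendix.

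## 2. THE SIZE OF THE MESSAGES

A *piece* of a function is a quadratic polynomial that agrees with it on a nonempty open set. A polynomial that occurs in several regions is counted once, so our lower bounds cannot be avoided by merging regions.

We count pieces through the usual dual problem (Davies and Kovac 2001; Tibshirani and Taylor 2011). Add $p^\top\beta_N$ to (1), where $p\in\mathbb R^d$, and put $\Delta_k=\beta_{k+1}-\beta_k$. Then $\beta$ is the maximizer exactly when there are vectors $u_0=0,u_1,\dots,u_{N-1},u_N=p$ with

$$
\beta_k=y_k+C_k(u_k-u_{k-1}),\qquad 1\le k\le N, \tag{3}
$$

$$
|u_{ki}|\le\lambda,\qquad u_{ki}=\lambda\,\mathrm{sign}(\Delta_{ki})\ \text{ if }\Delta_{ki}\ne0,\qquad 1\le k<N. \tag{4}
$$

A pair $(k,i)$ with $\Delta_{ki}\neq0$ is a *jump*. Define

$$
c_k=y_{k+1}-y_k,\qquad E(u)=\frac12\sum_{k=1}^N(u_k-u_{k-1})^\top C_k(u_k-u_{k-1}).
$$

Equation (3) gives $\Delta_k=c_k-\nabla_kE(u)$, where $\nabla_k$ is the gradient in $u_k$. Hence (4) is the optimality condition for

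$$
D(p)=\min\Big\{E(u)-\sum_{k=1}^{N-1}c_k^\top u_k:\ u_0=0,\ u_N=p,\ \|u_k\|_\infty\le\lambda\text{ for }k<N\Big\}. \tag{5}
$$

The convex conjugate of $-\delta_N$ has gradient $\beta_N=y_N+\nabla D(p)$, so it differs from $D$ by an affine function. Both $-\delta_N$ and $D$ are strongly convex. If a strongly convex function equals a quadratic on an open set, its conjugate equals the conjugate quadratic on an open set. Therefore $\delta_N$ and $D$ have the same number of pieces.

The *pattern* of $p$ records, for each $k<N$ and each $i$, whether the minimizer in (5) has $u_{ki}=-\lambda$, $|u_{ki}|<\lambda$, or $u_{ki}=\lambda$. Given the pattern, the minimizer is affine in $p$ and $D$ is a single quadratic. There are thus at most $3^{d(N-1)}$ pieces. For two channels, very few patterns occur.

**Theorem 1.** *Let $d=2$. For every fixed covariance $C$, every $\lambda>0$, and all data, $\delta_N$ has at most $(2N-1)^2$ pieces. For $C=I$ there are data for which it has at least $(N-1)^2$.*

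For more channels the answer depends on the signs of certain minors. Write $C_{FG}$ for the submatrix with rows $F$ and columns $G$. We call $C$ *frustrated* if there are three sets of channels $F,G,H$, any two of which differ by the exchange of one element, such that

$$
\det C_{FG}\,\det C_{GH}\,\det C_{HF}<0. \tag{6}
$$

**Theorem 2.** *Let $N\ge2$ and $\lambda>0$. In each of the following cases there are data for which $\delta_N$ has at least $2^{\lfloor N/2\rfloor-1}$ pieces:*

*(a) the covariance $C$ is fixed and frustrated;*

*(b) $d=2$, and $C_k$ has unit variances and correlation $(-1)^k\rho$, where $0<|\rho|<1$.*

Part (b) shows that Theorem 1 needs a fixed covariance. The scalar algorithm, in contrast, allows a different variance at every index.

For $d=3$, frustration is easy to recognize. It is unaffected by rescaling, reordering, or changing the signs of channels, so let $C$ be a correlation matrix with $|C_{13}|\le\min(|C_{12}|,|C_{23}|)$. If $C_{12}C_{13}C_{23}<0$, the three singletons satisfy (6). Otherwise we may change signs so that all entries are nonnegative. The minors in (6) for the three two-element sets are then

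$$
C_{12}-C_{13}C_{23},\qquad C_{23}-C_{12}C_{13},\qquad C_{12}C_{23}-C_{13}.
$$

The first two are nonnegative, and they are positive if $C_{13}>0$. So either $C_{13}>C_{12}C_{23}$ and (6) holds, or every minor of $C$ is nonnegative.

A $3\times3$ covariance is therefore frustrated exactly when it cannot be made totally nonnegative by reordering and sign changes. A larger covariance is frustrated whenever one of its principal submatrices is. In particular, Theorem 2 applies to every equicorrelation matrix with $d\ge3$ and $\rho\ne0$. At $\rho=0$ the channels separate and there are only $O(N^d)$ pieces.

The mechanism behind Theorem 2 is a fold. Over a short stretch of the chain, the dual variables at one end are a piecewise affine function of those at the other. Under (6), this function can reverse orientation when a single constraint becomes active. It then covers an open set twice, and each piece already present in that set gives rise to two new ones.

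## 3. THE FUSION PROPERTY

Say that $(k,i)$ *splits at least $m$ times* if there are $\lambda_1<\dots<\lambda_{2m}$ such that $\hat\beta_{k+1,i}-\hat\beta_{ki}$ is zero at $\lambda_1,\lambda_3,\dots$ and nonzero at $\lambda_2,\lambda_4,\dots$. The fusion property says that no pair ever splits. When (6) holds for singletons, the folds are one-dimensional, and varying $\lambda$ alone traverses all of them.

**Theorem 3.** *Suppose that $d\ge3$ and $C_{12}C_{13}C_{23}<0$. For every $N\ge6$ there are data for which one pair $(k,i)$ splits at least $2^{\lfloor N/2\rfloor-3}$ times.*

An algorithm that lists the fusions and splits along the path thus needs exponential time. For one channel, $O(N\log N)$ operations suffice (Hoefling 2010).

Negative correlations arise naturally in count data. The multinomial version of Johnson's binomial model maximizes

$$
\sum_{k=1}^N\sum_i Y_{ki}\log b_{ki}-\lambda\sum_{k=2}^N\|b_k-b_{k-1}\|_1 \tag{7}
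$$

over probability vectors $b_1,\dots,b_N$. With two categories this is a scalar problem, and the fusion property holds. With four, as in the base composition of DNA, it can fail exponentially often.

**Corollary 1.** *For four categories and every $N\ge6$, there are positive integer counts for which one pair $(k,i)$ in the maximizer of (7) splits at least $2^{\lfloor N/2\rfloor-3}$ times.*

## 4. CHOOSING THE TUNING PARAMETER

A long path might still be easy to search. Consider the following question. Given rational data, a rational interval $[\lambda^-,\lambda^+]$ of positive numbers, and an integer $K$, is there a $\lambda$ in the interval for which $\hat\beta(\lambda)$ has at most $K$ jumps?

For diagonal $C$, the fusion property reduces this to one run of the scalar algorithm per channel at $\lambda^+$. With correlation the question can be intractable.

**Theorem 4.** *With numbers written in binary, the question above is NP-complete for the fixed covariance*

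$$
C=\frac14\begin{pmatrix}4&1&-1&1\\1&4&0&1\\-1&0&4&1\\1&1&1&4\end{pmatrix}. \tag{8}
$$

The matrix (8) is strictly diagonally dominant. It admits a symmetric fold whose effect can be computed exactly, and two chains of these folds encode an instance of Partition.

## 5. CONCLUSIONS

Concavity and a state space of fixed dimension do not keep the Viterbi messages small. Two is the largest number of channels for which their size is polynomial under every fixed covariance.

Our lower bounds concern storing a message piece by piece, tracing the path, and searching along it. A single fit is a convex quadratic program and remains computable in polynomial time. The examples use finely tuned data and, in Corollary 1, large counts. They say nothing about typical inputs.

We have not determined the worst-case message size for general totally nonnegative covariances with $d\ge3$. We also leave open the worst-case path length for two channels with a fixed covariance, and whether Theorem 4 has an analog for three channels.

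## APPENDIX: PROOFS

We use the standard fact that the minimizer of a feasible, strictly convex quadratic program is a continuous, piecewise affine function of its linear term. We identify $\mathbb R^F$ with the vectors supported on $F$, and write $\|x\|_S^2=x^\top Sx$.

### A.1 Proof of Theorem 1

After changing the sign of one channel, we may assume $C_{12}\ge0$. We first show that, for any length $N$, every coordinate of the minimizer in (5) is nondecreasing in each coordinate of $p$.

It suffices to check this on an open set where the pattern is constant. There, the derivative of the minimizer in a direction $h\ge0$ is the minimizer $v$ of $E$ subject to $v_0=0$, $v_N=h$, and $v_{ki}=0$ at the active constraints. Let $k_1<\dots<k_m$ be the indices having an active constraint, and put $k_0=0$ and $k_{m+1}=N$. At all other indices $C(v_{k+1}-2v_k+v_{k-1})=0$. So $v$ is linear between consecutive $k_a$, and

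$$
E(v)=\sum_{a=0}^m\frac{\|v_{k_{a+1}}-v_{k_a}\|_C^2}{2(k_{a+1}-k_a)}.
$$

Because $d=2$, each of $v_{k_1},\dots,v_{k_m}$ has at most one nonzero coordinate. Replace these coordinates by their absolute values. The terms $\|v_{k_a}\|_C^2$ do not change, and the cross terms $-2v_{k_a}^\top Cv_{k_{a+1}}$ do not increase, since $C$ and $h$ have nonnegative entries. Uniqueness of the minimizer gives $v\ge0$, as claimed.

Now consider a pattern whose last active constraint is at index $k$. Then $u_k$ lies on the boundary of $[-\lambda,\lambda]^2$, and $u_1,\dots,u_{k-1}$ solve the problem of length $k$ with terminal value $u_k$. The boundary is the union of two coordinatewise nondecreasing paths from $(-\lambda,-\lambda)$ to $(\lambda,\lambda)$. Along either path, each of the $2k$ entries of the pattern up to index $k$ changes at most twice, so at most $4k+1$ patterns occur. The paths share their two end patterns, which leaves at most $8k$. Including the pattern with no active constraint, the total is at most

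$$
1+\sum_{k=1}^{N-1}8k=(2N-1)^2.
$$

For the lower bound, take the scalar data $y_1=0$ and $y_k=\lambda(1+k/N^2)$ for $k\ge2$, with unit variance. The scalar recursion clamps $-\delta_k'$ to $[-\lambda,\lambda]$ and adds $b-y_{k+1}$. By induction,

$$
-\delta_k'(b)=\lambda+b-y_k+\sum_{j=2}^{k-1}\min(b-y_j,0)\qquad (b\ge\lambda,\ k\ge2),
$$

because the right side is nonnegative and exceeds $\lambda$ exactly when $b>y_k$. Thus $-\delta_N'$ takes each of the slopes $1,\dots,N-1$. Using these data in two independent channels gives at least $(N-1)^2$ pieces. ∎

### A.2 Obstacle Problems

Fix $\sigma\in\{-1,1\}^d$. An *obstacle problem* labels each pair $(k,i)$, $1\le k<N$, as *free* (no constraint), *fixed* ($v_{ki}=0$), or *one-sided* ($\sigma_iv_{ki}\le0$). Given end values $v_0,v_N$ and vectors $q_k$, it minimizes

$$
E(v)-\sum_{k=1}^{N-1}q_k^\top v_k
$$

under these constraints. Put $r_k=q_k-\nabla_kE(v)$ at the minimizer. Then $r_{ki}=0$ at free pairs, while $\sigma_ir_{ki}\ge0$ and $r_{ki}v_{ki}=0$ at one-sided pairs.

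The following lemma realizes any obstacle problem through the choice of data alone. Let $\bar u_{ki}$ be $0$ at free pairs and $\sigma_i$ at the others, with $\bar u_0=\bar u_N=0$. Let $\bar\Delta_{ki}$ be $\sigma_i$ at fixed pairs and $0$ at the others. For $\varepsilon>0$, define data by

$$
y_1=0,\qquad c_k=\nabla_kE(\bar u)+\bar\Delta_k+\varepsilon q_k. \tag{9}
$$

**Lemma 1.** *In each part below, let $t$ range over a bounded set, and let $\varepsilon$ be so small that all coordinates of $\varepsilon t$, $\varepsilon v$, and $\varepsilon r$ are at most $1/4$ in absolute value.*

*(a) Let $W(t)$ be the optimal value for the end values $v_0=0$ and $v_N=t\in\mathbb R^d$. At $\lambda=1$, the function $D(\varepsilon t)-\varepsilon^2W(t)$ is affine in $t$.*

*(b) Take the end values $v_0=v_N=t\sigma$, with $t\in\mathbb R$. The jumps of $\hat\beta(1-\varepsilon t)$ are exactly the fixed pairs and the one-sided pairs with $r_{ki}\ne0$.*

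*Proof.* In (a), put $u_k=\bar u_k+\varepsilon v_k$, so that $u_0=0$ and $u_N=\varepsilon t$. In (b), put $u_k=\bar u_k+\varepsilon(v_k-t\sigma)$, so that $u_0=u_N=0$. Since $E$ depends only on differences, in both cases

$$
\Delta_k=c_k-\nabla_kE(u)=\bar\Delta_k+\varepsilon r_k.
$$

At a free pair, $|u_{ki}|\le1/2<\lambda$ and $\Delta_{ki}=0$. At a fixed pair, $u_{ki}=\sigma_i\lambda$ and $\sigma_i\Delta_{ki}>0$. At a one-sided pair, $u_{ki}=\sigma_i\lambda+\varepsilon v_{ki}$ and $\Delta_{ki}=\varepsilon r_{ki}$. So (4) holds, which proves (b). For (a), substitute $u$ into (5) and use $\bar\Delta_k^\top v_k=0$. ∎

From now on, pairs that are not mentioned are fixed, and linear terms that are not mentioned are zero.

### A.3 Folds

Consider three consecutive indices with variables $x,w,z$. Let $x$ be free on $H$ and $z$ be free on $F$, where $|H|=|F|$. Let $w$ be free on $G$ and one-sided in one further channel $g$. Let $S$ and $T$ be the covariances attached to $w-x$ and $z-w$. With $G_0=G$ and $G_1=G\cup\{g\}$, define

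$$
B_a=S_{HG_a}\big((S+T)_{G_aG_a}\big)^{-1}T_{G_aF},\qquad a=0,1.
$$

We call this arrangement a *fold from $H$ to $F$* if $\det B_0\det B_1<0$.

For a differentiable convex function $W$ on $\mathbb R^H$ and $q\in\mathbb R^H$, put

$$
W^+(z)=\min_{x,w}\Big\{W(x)-q^\top x+\tfrac12\|w-x\|_S^2+\tfrac12\|z-w\|_T^2\Big\}, \tag{10}
$$

where $w$ obeys its constraints. The minimizer is unique, and we call its first component $x(z)$. The function $W^+$ is convex. It is also differentiable, because at every point it is touched from above by a quadratic.

**Lemma 2.** *Suppose that the arrangement is a fold.*

*(a) For each bounded set $X\subset\mathbb R^H$ and all $q$ in some open half-space, there are continuous maps $Z_0,Z_1:X\to\mathbb R^F$ with disjoint images such that $x(Z_a(x))=x$.*

*(b) If $W$ has $m$ pieces with distinct gradients, then for some $q$ the function $W^+$ has $2m$ pieces with distinct gradients.*

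*Proof.* Minimize the last two terms of (10) over all $w\in\mathbb R^{G_a}$, with no sign constraint. The result is a quadratic form

$$
Q_a(x,z)=\tfrac12x^\top P_ax-x^\top B_az+\tfrac12z^\top R_az,
$$

in which $P_a$ is positive definite. Let $\ell(x,z)=\alpha^\top x+\gamma^\top z$ be the value of $\sigma_gw_g$ at the minimizer for $a=1$. Then $Q_0=Q_1+\kappa\ell^2/2$ for some $\kappa>0$. With the sign constraint, the minimum is $Q_1+\kappa\max(\ell,0)^2/2$, which is $Q_0$ where $\ell>0$ and $Q_1$ where $\ell<0$.

Comparing cross terms gives $B_0=B_1-\kappa\alpha\gamma^\top$. In particular $\gamma\ne0$. Moreover,

$$
\gamma^\top B_1^{-1}=\theta\,\gamma^\top B_0^{-1},\qquad\text{where}\quad \theta=1-\kappa\gamma^\top B_1^{-1}\alpha=\frac{\det B_0}{\det B_1}<0. \tag{11}
$$

Define

$$
Z_a(x)=B_a^{-1}\big(\nabla W(x)+P_ax-q\big).
$$

Then $\ell(x,Z_a(x))=-\gamma^\top B_a^{-1}q+O(1)$, uniformly in $q$ and in $x\in X$. Take any $q$ for which $-\gamma^\top B_0^{-1}q$ is sufficiently large. By (11),

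$$
\ell(x,Z_0(x))>0>\ell(x,Z_1(x))\qquad\text{for all }x\in X.
$$

Near $(x,Z_a(x))$, the constrained minimum over $w$ is therefore $Q_a$. The definition of $Z_a$ is then the stationarity condition in $x$, so $x(Z_a(x))=x$ by convexity. If $Z_0(x)=Z_1(\tilde x)$, uniqueness gives $x=\tilde x$, contradicting the signs of $\ell$. This proves (a).

For (b), let $X$ contain a nonempty open set for each of the $m$ pieces. Suppose that $\nabla W(x)=Ax+h$ on one such set $U$. The matrix $A+P_a$ is positive definite, so $Z_a(U)$ is open. On it,

$$
\nabla W^+(z)=R_az-B_a^\top(A+P_a)^{-1}(B_az+q-h). \tag{12}
$$

For fixed $a$ and $q$, this affine map determines $A$ and $h$. A coincidence between a map with $a=0$ and one with $a=1$ would require

$$
B_0^\top(A+P_0)^{-1}(q-h)=B_1^\top(\tilde A+P_1)^{-1}(q-\tilde h).
$$

The matrices multiplying $q$ have determinants of opposite signs, so they differ. The equation thus confines $q$ to a proper affine subspace. We choose $q$ in the half-space from (a) and outside these finitely many subspaces. ∎

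### A.4 Proof of Theorem 2

In case (a), let $F,G,H$ satisfy (6), and take $\{g\}=F\setminus G$ and $S=T=C$. Since $F\subset G_1$,

$$
B_0=\tfrac12C_{HG}C_{GG}^{-1}C_{GF},\qquad B_1=\tfrac12C_{HF}.
$$

By (6), this is a fold from $H$ to $F$. Exchanging $F$ and $H$ gives a fold from $F$ to $H$. In case (b), take $H=F=\{1\}$, $G=\{2\}$, and $g=1$. Then $S+T=2I$, so $B_0=-\rho^2/2$ and $B_1=(1-\rho^2)/2$, and this too is a fold. In both cases we can chain any number of folds, with the last index of each serving as the first index of the next.

Let $N=2n+2$ and $v_0=0$, and chain $n$ folds on the indices $1,\dots,2n+1$. Begin with $W_0(x)=\|x\|_{C_1}^2/2$ and apply Lemma 2(b) $n$ times. The value function $W_n$ at index $2n+1$ then has $2^n$ pieces with distinct gradients. Call its set of free channels $F$. The optimal value for $v_N=t$ is

$$
W(t)=\min_{z\in\mathbb R^F}\big\{W_n(z)+\tfrac12\|t-z\|_{C_N}^2\big\}.
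$$

Suppose that $\nabla W_n(z)=Az+h$ on a nonempty open set $U$. The affine map

$$
z(t)=\big(A+(C_N)_{FF}\big)^{-1}\big((C_Nt)_F-h\big)
$$

is onto, so the preimage of $U$ is open and nonempty. There $\nabla W(t)=C_N(t-z(t))$, which determines $A$ and $h$. Hence $W$ has at least $2^n$ pieces.

Apply Lemma 1(a) on an open ball that meets all these preimages. At $\lambda=1$, the function $D$, and so also $\delta_N$, has at least $2^n$ pieces. Rescaling the data gives any other $\lambda$. For odd $N$, begin with one additional index at which all channels are fixed. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Let $N=2n+4$, with odd $N$ handled by padding as above. On the indices $3,\dots,2n+3$, chain $n$ folds built from the singletons $\{1\},\{2\},\{3\}$. Let $i$ and $f$ be the free channels at the first and last of these indices, and let $x$ and $z$ be the corresponding variables. Make $(2,i)$ one-sided. All channels are fixed at index 1.

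Choose $\sigma$ with $(C\sigma)_f\ne0$. This is possible because reversing $\sigma_f$ changes $(C\sigma)_f$ by $\pm2C_{ff}$. Take $v_0=v_N=t\sigma$.

Up to a term depending only on $t$, the value function at index 3 is

$$
W_0(x)=\min_{\sigma_iv\le0}\tfrac12C_{ii}\big(v^2+(x-v)^2\big).
$$

It is convex and differentiable. If $\sigma_ix>0$, then $r_{2i}=C_{ii}x\ne0$. If $\sigma_ix<0$, then $v_{2i}=x/2$ and $r_{2i}=0$.

Apply Lemma 2(a) $n$ times, starting with $X=[-1,1]$ and replacing $X$ by $Z_0(X)\cup Z_1(X)$ at each step. This gives $2^n$ disjoint compact intervals of $z$, each mapped homeomorphically onto $[-1,1]$ by $z\mapsto x$. The last stationarity condition is

$$
W_n'(z)+C_{ff}z=(C\sigma)_f\,t,
$$

which makes $z\mapsto t$ a homeomorphism of $\mathbb R$. Among the endpoints of the resulting intervals of $t$ there is an increasing sequence of $2^n+1$ points at which $x$ alternates between $1$ and $-1$.

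By Lemma 1(b), the pair $(2,i)$ is alternately a jump and not a jump at the corresponding values $\lambda=1-\varepsilon t$. It therefore splits at least $2^{n-1}$ times. ∎

At those of the selected values where $(2,i)$ is not a jump, the proof of Lemma 1 gives $|u_{2i}|=\lambda-\varepsilon/2<\lambda$. We use this strict inequality next.

*Proof of Corollary 1.* Let $\Pi=I-\frac14\mathbf 1\mathbf 1^\top$ be the projection onto the vectors in $\mathbb R^4$ with sum zero. Repeat the preceding construction with $C=\Pi$, $\sigma=(1,1,1,-1)$, and channel 4 fixed throughout. The obstacle problem involves only the leading $3\times3$ block of $\Pi$ and the number $(\Pi\sigma)_f=1/2$. That block is positive definite with off-diagonal entries $-1/4$, so the construction applies. We take $q$ and $\varepsilon$ rational.

Define the first three channels of $y$ by (9), and the fourth so that each $y_k$ has sum zero. Define $u$ as in the proof of Lemma 1(b), and $\beta$ by (3). Each $\beta_k$ has sum zero, and (4) holds in the first three channels as before. Their differences $\Delta_{ki}$ are nonnegative, and at every index at least one of them is fixed and so has a positive difference. Hence $\Delta_{k4}<0$, in agreement with $u_{k4}=-\lambda$. It follows that $\beta$ minimizes

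$$
\frac12\sum_k\|y_k-\beta_k\|_2^2+\lambda\sum_k\|\beta_{k+1}-\beta_k\|_1 \tag{13}
$$

over sequences of vectors with sum zero.

Take $Y_k=m(\frac14\mathbf 1+\eta y_k)$, where $\eta>0$ is small and rational and $m$ clears the denominators. In (7), substitute $b_k=\frac14\mathbf 1+\eta\beta_k$, use the tuning parameter $4m\eta\lambda$, and divide by $-4m\eta^2$. The penalty becomes that of (13). By Taylor's theorem, the loss converges to that of (13) as $\eta\to0$, up to additive constants. The convergence is locally uniform, and it also holds for the gradients within the subspace of sum zero. The objectives are convex and (13) is strongly convex, so the minimizers converge.

Fix one of the finitely many selected values of $\lambda$. For small $\eta$, every jump of $\beta$ persists with its sign. The dual variables $\tilde u$ of the rescaled multinomial problem thus have $\tilde u_{k4}=-\lambda$. Also $\Pi\tilde u_k$ is the sum of the first $k$ projected gradients of the loss, so it converges to $\Pi u_k$. These two facts give $\tilde u\to u$. If $|u_{2i}|<\lambda$, then $|\tilde u_{2i}|<\lambda$ for small $\eta$, and $(2,i)$ is not a jump. One sufficiently small $\eta$ therefore preserves the whole alternation. ∎

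### A.6 Proof of Theorem 4

For membership in NP, guess at most $K$ pairs and a sign $s_{ki}$ for each. Require $u_{ki}=\lambda s_{ki}$ and $s_{ki}\Delta_{ki}\ge0$ at these pairs, and $\Delta_{ki}=0$ elsewhere. Together with (3), $u_0=u_N=0$, $|u_{ki}|\le\lambda$, and $\lambda\in[\lambda^-,\lambda^+]$, this is a linear feasibility problem in $(\beta,u,\lambda)$.

For hardness we reduce from Partition, which is NP-complete (Karp 1972). Given positive integers $m_1,\dots,m_n$, it asks whether $\sum_j\chi_jm_j=0$ for some $\chi\in\{-1,1\}^n$. Put $M=10^{4n}\sum_jm_j$ and $\sigma=(1,1,1,1)$.

*One chain.* Between an index at which all channels are fixed and an end value $t\sigma$, place consecutive indices carrying the variables

$$
w_0,\ x_0,\ a_1,\ w_1,\ x_1,\ \dots,\ a_n,\ w_n,\ x_n.
$$

Here $x_j$ is free in channel 1, $a_j$ is free in channel 4, and $w_j$ is one-sided in channels 2 and 3. The variable $a_j$ has linear coefficient $q_j$, for now any number in $[M^j/2,\,2M^j]$. Put $a_0=q_0=0$. Since $(C\sigma)_1=5/4$, we also put $a_{n+1}=5t$. For the matrix (8), the optimality conditions are

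$$
\begin{aligned}
8w_{j2}&=\min(0,a_j+x_j), & 8w_{j3}&=\min(0,a_j-x_j),\\
8x_j&=a_{j+1}+w_{j2}-w_{j3}, & 8a_j&=4q_j+x_{j-1}+w_{j2}+w_{j3},
\end{aligned} \tag{14}
$$

where the last equation applies for $j\ge1$. The residuals $r$ at $w_j$ are $\max(0,a_j\pm x_j)/4$. So the number of jumps that the two one-sided pairs contribute in Lemma 1(b) is

$$
\nu_j=1\{a_j+x_j>0\}+1\{a_j-x_j>0\}.
$$

For $1\le j\le n+1$, let $U_j$ be the largest absolute value of a variable preceding $a_j$. By (14), $8U_j\le4q_{j-1}+3\max(U_j,|a_j|)$, and therefore

$$
U_j\le\max(q_{j-1},|a_j|). \tag{15}
$$

If $\nu_j=0$ for some $j\ge1$, then $a_j\le-|x_j|$, and (14) gives $|x_{j-1}|=4q_j+\frac{31}4|a_j|$. This contradicts (15). Hence $\sum_{j=0}^n\nu_j\ge n$, with equality exactly when $\nu_0=0$ and $\nu_1=\dots=\nu_n=1$.

*The case of equality.* Write $\xi_j=(x_j,a_{j+1})^\top$. The condition $\nu_0=0$ means that $x_0=0$, and then (14) gives $\xi_0=0$. The condition $\nu_j=1$ means that $-|x_j|<a_j\le|x_j|$. With $s_j=\mathrm{sign}(x_j)$, we then have

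$$
w_{j2}+w_{j3}=\frac{a_j-|x_j|}{8},\qquad w_{j2}-w_{j3}=\frac{s_j(|x_j|-a_j)}{8},
$$

and the last two equations of (14) become

$$
\xi_j=s_j(L\xi_{j-1}+q_jh),\qquad L=\begin{pmatrix}8&-63\\63&-496\end{pmatrix},\qquad h=\begin{pmatrix}32\\252\end{pmatrix}. \tag{16}
$$

Let $\gamma_l$ be the second coordinate of $L^lh$. Since $L$ has trace $-488$ and determinant $1$, we have $\gamma_{l+1}=-488\gamma_l-\gamma_{l-1}$, with $\gamma_{-1}=0$ and $\gamma_0=252$. For $l\ge0$, the $\gamma_l$ are thus integers of increasing absolute value, with $1\le|\gamma_l|\le600^{l+1}$. Writing $\chi_j=s_js_{j+1}\cdots s_n$, we obtain

$$
5t=\sum_{j=1}^n\chi_j\gamma_{n-j}q_j. \tag{17}
$$

Conversely, any $\chi\in\{-1,1\}^n$ determines signs $s_j$. Define $\xi_j$ by (16), starting from $\xi_0=0$. As $M\ge10^4$, induction gives

$$
\|\xi_j\|_\infty\le559\|\xi_{j-1}\|_\infty+504M^j\le600M^j.
$$

It follows that $s_jx_j\ge16M^j-71\cdot600M^{j-1}>|a_j|$. So these values solve (14) with $\sum_j\nu_j=n$, at the $t$ given by (17), and $|t|\le120M^n$. We conclude that $\sum_j\nu_j=n$ if and only if (17) holds for some $\chi$.

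*Two chains.* Place a chain and a mirror image of it on the two sides of one index at which all channels are fixed, so that $N=6n+6$. With $v_0=v_N=t\sigma$, the chains are separate problems that share the parameter $t$. Give them the coefficients

$$
q_j=M^j+\frac{m_j}{\gamma_{n-j}}\qquad\text{and}\qquad \tilde q_j=M^j-\frac{m_j}{\gamma_{n-j}},
$$

which lie in the required range. There is a $t$ with $|t|\le120M^n$ at which the one-sided pairs contribute at most $2n$ jumps if and only if

$$
\sum_j(\chi_j-\tilde\chi_j)\gamma_{n-j}M^j+\sum_j(\chi_j+\tilde\chi_j)m_j=0 \tag{18}
$$

for some $\chi,\tilde\chi\in\{-1,1\}^n$.

Suppose that $\chi\ne\tilde\chi$, and let $j$ be the largest index where they differ. The $j$th term of the first sum has absolute value at least $2M^j$. All other terms together contribute at most $4\cdot600^nM^{j-1}+2\sum_lm_l<2M^j$. So (18) holds exactly when $\chi=\tilde\chi$ and $\sum_j\chi_jm_j=0$.

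For $|t|\le120M^n$, inequality (15) bounds all variables by $600M^n$. The rows of $C$ have absolute sum at most $7/4$, so all residuals are bounded by $5000M^n$. Lemma 1(b) therefore applies with $\varepsilon=10^{-5}M^{-n}$. Take the data (9), the interval with endpoints $1\pm120\cdot10^{-5}$, and $K$ equal to $2n$ plus the number of fixed pairs. This instance is computable in polynomial time, and its answer is that of the Partition instance. ∎
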